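# When Rough Data Stops Helping: Exact Tikhonov Exponents for Kernel Recovery without a Source Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lu and Yu bounded the small-noise error of Tikhonov kernel estimators under two hypotheses: the data-induced normal operator has polynomially decaying eigenvalues, and the kernel is smooth in that operator's eigenbasis. They left the non-aligned case open. We treat it for a fixed number of Gaussian inputs and kernels in ordinary Sobolev balls, assuming neither hypothesis and proving matching upper and lower exponents. Let $\beta$ be the kernel smoothness and $\gamma$ the spectral decay rate. For the convolution operator and almost every support length, the exponent is $\min\{4\beta/(2\beta+\gamma+1),1\}$. For the nonlocal operator it is $\min\{4\beta/(2\beta+\gamma+1),2/(\gamma+2)\}$. Neither depends on the regularization exponent, and neither deteriorates as the data become rougher. The total observation length need only exceed the length of the kernel's support.

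## 1. Introduction

Many nonlocal models are determined by a kernel $\phi$ that enters through an operator
$$R_\phi[u](x)=\int_0^\delta\phi(t)\,g[u](x,t)\,dt .$$
When $\phi$ is estimated from noisy responses to $M$ inputs, the forward operator $\mathcal A$ is built from those inputs. Their roughness therefore affects both the eigenvalues and the eigenfunctions of $\mathcal A^\top\mathcal A$, while the kernel stays the same. This paper asks: *for a kernel whose smoothness is specified independently of the data, how does the convergence rate depend on the roughness of the inputs?*

**Related work.** Put
$$\Pi(\beta)=\frac{4\beta}{2\beta+\gamma+1}.$$
The main theorem of Wang, Lu and Yu [1] bounds the mean squared error for the penalty $(\mathcal A^\top\mathcal A)^{-s}$ by $C\sigma^{\Pi(\min\{\beta,(s+1)\gamma\})}$, away from the transition $\gamma=\beta/(s+1)$. It assumes eigenvalues $\lambda_k\asymp k^{-\gamma}$ and measures $\beta$ in the eigenbasis. The value of $\gamma$ is derived only for the limit $M\to\infty$, with periodic inputs and shift-factorized interactions. Lang and Lu [2] obtain two-sided rates under similar spectral hypotheses. The large-sample results of [3,4] also use spectral smoothness classes.

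Estimation in Hilbert scales [5,6] takes a stability inequality as a hypothesis. Here that inequality has to be proved for a random operator that does not concentrate around its mean. Random periodic deconvolution is studied in [7], and identification of finite-dimensional unknowns from one random input in [8]. Boundary-induced saturation is classical for smoothing splines [9], and the weak excitation of nonlocal kernels near the origin was noted in [10].

Several ideas in the proofs come from elsewhere. Spectral tails characterize Tikhonov rates, as in Neubauer [11]. We use Savaré's one-sided translations [12], a monotonicity argument in the spirit of Struwe [13], an identity of Rellich–Pohozaev type, and a dimension count of Landau type [14]. The stability proof reduces to rectangular Gaussian Toeplitz matrices, whose normalized smallest singular value tends to zero [15].

**Main results.** Theorem 3.3 gives the last three rows of the following table.

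| Setting | Exponent of $\sigma$ |
|---|---|
| Tikhonov, spectral hypotheses [1] | at least $\Pi(\min\{\beta,(s+1)\gamma\})$ |
| Tikhonov, convolution, Sobolev ball | exactly $\Pi(\min\{\beta,(\gamma+1)/2\})$ |
| Tikhonov, nonlocal, Sobolev ball | exactly $\Pi(\min\{\beta,1/2\})$ |
| Best estimator, either operator, Sobolev ball | exactly $\Pi(\beta)$ |

In the convolution row with $\beta>\gamma/2$, attainment is proved for almost every $\delta$. All other assertions hold for every admissible $\delta$.

**Contributions.**

(1) We remove both hypotheses of [1] for a broad class of Gaussian inputs. In particular, we prove that input regularity $\alpha$ gives $\gamma=2\alpha$ at fixed $M$. This includes the nonlocal operator, for which [1] fits $\gamma$ numerically.

(2) We determine the non-aligned phase diagram. For convolution, the transition lies at $\gamma=2\beta-1$ for every $s$, and the over-rough branch is flat. For the nonlocal operator, rougher data always improve the exponent.

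(3) We show that the exponents of [1] are exact in their own setting, and compute their finite-$M$ correction on fixed Fourier–Sobolev balls for the periodic inputs used there.

**Notation.** We write $\|\cdot\|$ for $L^2$ norms, $\|\cdot\|_r$ for the $H^r(\mathbb R)$ norm, and $\langle\xi\rangle=(1+\xi^2)^{1/2}$. Functions on $\mathcal S=[0,\delta]$ are extended by zero. The space $H^r(\mathcal S)$ consists of restrictions of elements of $H^r(\mathbb R)$, and $\mathcal B^\beta$ is the unit ball of $H^\beta(\mathcal S)$. In almost sure statements, implicit constants may depend on the inputs and on $\epsilon$.

Section 2 sets up the problem, Section 3 states the rates, Section 4 gives examples and Section 5 concludes. The longer proofs are in the appendices.

## 2. Mathematical framework

### 2.1. Problem setting

The inputs $u_1,\dots,u_M$ are known on $[0,T]$. We consider the two operators tested in [1], each on the window $\Omega$ where the input determines the output:
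$$R_\phi[u](x)=\int_0^\delta\phi(t)u(x-t)\,dt,\qquad \Omega=[\delta,T],\tag{Conv}$$
$$R_\phi[u](x)=\int_0^\delta\phi(t)\big(u(x+t)+u(x-t)-2u(x)\big)dt,\qquad \Omega=[\delta,T-\delta].\tag{NL}$$
Let $L=|\Omega|>0$, and give $\mathbb Y=L^2(\Omega)^M$ the norm $\|f\|^2=M^{-1}\sum_m\|f_m\|^2$. With $\mathcal A\phi=(R_\phi[u_m])_m$, we observe
$$\mathbf b=\mathcal A\phi+\sigma M^{-1/2}\dot W,$$
where $\dot W$ is standard white noise on $\mathbb Y$, independent of the inputs. The number $M$ is fixed and $\sigma\to0$.

### 2.2. Tikhonov regularized estimator

Let $N=\mathcal A^\top\mathcal A$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For $s\ge0$ the estimator of [1] is
$$\hat\phi_\lambda=(N^{s+1}+\lambda^2)^{-1}N^s\mathcal A^\top\mathbf b .$$
Its exponent on a class $\mathcal F$ is
$$p_s(\mathcal F)=\sup\Big\{p\ge0:\ \inf_{\lambda>0}\sup_{\phi\in\mathcal F}\mathbb E\big[\|\hat\phi_\lambda-\phi\|^2\mid\mathcal A\big]=O(\sigma^p)\Big\}.$$
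Taking the infimum over all estimators instead defines the minimax exponent $p_*(\mathcal F)\ge p_s(\mathcal F)$.

### 2.3. From data roughness to spectral decay at fixed sample size

**Assumption 2.1 (Input roughness).** The $u_m$ are independent centered Gaussian processes with continuous paths on an open interval $I\supset[0,T]$. For some $\alpha>1/2$,
$$\mathbb E\langle u_m,\psi\rangle^2\asymp\|\psi\|_{-\alpha}^2\qquad\text{for real }\psi\in C_c^\infty(I).$$
We set $\gamma=2\alpha$.

Stationarity is not required.

**Lemma 2.2 (Spectrum at fixed $M$).** Let Assumption 2.1 hold and let $ML>\delta$. Almost surely, the following hold for every $0<\epsilon<\alpha-1/2$.

(a) $\|\mathcal A^\top f\|_{H^{\alpha-\epsilon}(\mathcal S)}\lesssim\|f\|$, and hence $\|\mathcal Av\|\lesssim\|v\|_{-\alpha+\epsilon}$.

(b) $|\langle v,\psi\rangle|\lesssim\|\mathcal Av\|\,\|\psi\|_{\alpha+\epsilon}$ for $v\in L^2(\mathcal S)$ and $\psi\in H^{\alpha+\epsilon}(\mathbb R)$. In case (NL), $\psi$ must vanish on $(-\infty,0]$.

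(c) $\mathcal A$ is injective and $\lambda_k=k^{-\gamma+o(1)}$.

The proof is in Appendix A.

## 3. Convergence analysis in the small-noise limit

Let $P_\mu$ be the spectral projection of $N$ onto $[0,\mu]$.

**Definition 3.1 (Effective smoothness).** For a bounded class $\mathcal F\subset L^2(\mathcal S)$, set
$$\beta_{\rm eff}(\mathcal F)=\sup\Big\{\theta\ge0:\ \sup_{\phi\in\mathcal F}\|P_\mu\phi\|=O(\mu^{\theta/\gamma})\text{ as }\mu\to0\Big\}.$$

**Lemma 3.2.** Let $\mathcal A$ be any injective compact operator with $\lambda_k=k^{-\gamma+o(1)}$ and $\gamma>1/(2s+1)$. If $\mathcal F$ is bounded and has a nonzero element, then
$$p_s(\mathcal F)=\Pi(\theta_s),\qquad\theta_s=\min\{\beta_{\rm eff}(\mathcal F),(s+1)\gamma\}.$$

*Proof.* Put $\mu^{s+1}=\lambda^2$ and $r_k=\mu^{s+1}/(\lambda_k^{s+1}+\mu^{s+1})$. If $c_k$ are the eigen-coefficients of $\phi$, the worst-case risk is $B(\mu)+\sigma^2V(\mu)$, where
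$$B(\mu)=\sup_{\mathcal F}\sum_kr_k^2c_k^2,\qquad V(\mu)=\frac1M\sum_k\frac{(1-r_k)^2}{\lambda_k}.$$
Here $B$ increases and $V$ decreases. Since $1-r_k\asymp\min\{1,(\lambda_k/\mu)^{s+1}\}$, we have $V(\mu)=\mu^{-1-1/\gamma+o(1)}$.

Summing over dyadic ranges of eigenvalues gives $B(\mu)=O(\mu^{2\theta/\gamma})$ for $\theta<\theta_s$. This bound fails for $\theta>\theta_s$, because $B(\mu)\ge\frac14\sup_{\mathcal F}\|P_\mu\phi\|^2$ and $B(\mu)\gtrsim\mu^{2s+2}$.

Let $\mu_\sigma=\sigma^{2\gamma/(2\theta+\gamma+1)}$, so that $\mu_\sigma^{2\theta/\gamma}=\sigma^{\Pi(\theta)}$ and $\sigma^2V(\mu_\sigma)=\sigma^{\Pi(\theta)+o(1)}$. This choice shows $p_s\ge\Pi(\theta)$ for $0\le\theta<\theta_s$. Conversely, if $p_s>\Pi(\theta)$, the variance forces a near-optimal $\mu$ to exceed $\mu_\sigma$ for small $\sigma$. Then $B(\mu_\sigma)=O(\mu_\sigma^{2\theta/\gamma})$, so $\theta\le\theta_s$. ∎

Both source classes of [1] have $\beta_{\rm eff}=\beta$, so the lemma recovers the exponents of [1] with equality. For power-law coefficients, compare [2]. The main task is to compute $\beta_{\rm eff}$ for classes that do not depend on $\mathcal A$.

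**Theorem 3.3 (Small-noise exponents without a source condition).** Let Assumption 2.1 hold and let $ML>\delta$. Almost surely, the following hold for all $\beta>0$ and $s\ge0$.

(i) *Convolution.* We have
$$\Pi(\min\{\beta,\gamma/2\})\le p_s(\mathcal B^\beta)\le\min\{\Pi(\beta),1\},$$
and the single kernel $\phi(t)=e^t$ has $p_s(\{\phi\})\le1$. For $\delta$ outside a Lebesgue-null subset of $(0,\frac{MT}{M+1})$, which depends only on $T$ and the law of the inputs,
$$p_s(\mathcal B^\beta)=\begin{cases}\dfrac{4\beta}{2\beta+\gamma+1},&\gamma\ge2\beta-1,\\[2mm]1,&\gamma\le2\beta-1.\end{cases}$$

(ii) *Nonlocal operator.* We have
$$p_s(\mathcal B^\beta)=\min\Big\{\frac{4\beta}{2\beta+\gamma+1},\frac2{\gamma+2}\Big\}.$$
If $\beta>1/2$, every $\phi\in H^\beta(\mathcal S)$ with $\phi(0)\ne0$ has $p_s(\{\phi\})=2/(\gamma+2)$.

(iii) *Benchmark.* For both operators $p_*(\mathcal B^\beta)=\Pi(\beta)$. This exponent is attained by penalizing $\|\phi\|_{H^\beta(\mathcal S)}^2$.

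If instead $ML<\delta$, then $p_*(\mathcal B^\beta)=0$ for every $\beta$.

The proof is in Appendix B.

For convolution, the under-rough exponent of [1] thus survives the loss of alignment exactly up to $\beta=(\gamma+1)/2$. Beyond that value the source condition fails almost surely, even for $e^t$. By (iii), the resulting plateau is caused by the regularizer and not by a lack of information in the data.

**Remark 3.4 (Role of $s$).** Increasing $s$ raises the saturation level $(s+1)\gamma$ of the filter. Since $\gamma>1$, this level already exceeds $(\gamma+1)/2$ and $1/2$ at $s=0$. Ridge and data-adaptive RKHS regularization therefore share the exponents in (i) and (ii).

## 4. Examples

### 4.1. Non-aligned inputs

Assumption 2.1 holds for every centered stationary Gaussian process with spectral density $\asymp\langle\xi\rangle^{-2\alpha}$, including the Matérn family.

It also holds for the series of [1],
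$$u(x)=\sum_{k\ge1}X_kk^{-\alpha}(\cos k\omega x+\sin k\omega x),\qquad X_k\ \text{i.i.d. }\mathcal N(0,1),\tag{4.1}$$
when the input window is translated so that $\bar I\subset(0,\pi/\omega)$. To see this, take $\omega=1$. The covariance is $\sum k^{-2\alpha}[\cos k(x-y)+\sin k(x+y)]$, and its second part is smooth on $\bar I\times\bar I$. The required equivalence therefore holds up to $O(\|\psi\|^2_{-\alpha-1})$.

By compactness, it remains to exclude a nonzero distribution $\psi$, supported in $\bar I$, that annihilates every $\cos kx+\sin kx$. Such a $\psi$ equals a constant minus the conjugate function of $\psi(-\cdot)$. It is therefore analytic on $(0,\pi)$, and so vanishes.

### 4.2. Aligned periodic inputs

The choice $\omega=2\pi/\delta$ made in [1] is outside Assumption 2.1, but Lemma 3.2 still applies.

**Proposition 4.1.** Consider (Conv) with inputs (4.1), $\alpha>1/2$, $\omega=2\pi/\delta$ and $L/\delta\in\mathbb N$. On the unit ball of mean-zero periodic $H^\beta$ functions, almost surely,
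$$p_s=\Pi\Big(\min\Big\{\frac{\beta\gamma}{\gamma+2/M},(s+1)\gamma\Big\}\Big).$$
In particular, saturation begins at $\gamma=\beta/(s+1)-2/M$.

*Proof.* Frequency $j\ge1$ has the double eigenvalue $\frac{L\delta}2j^{-\gamma}W_j$, where the $MW_j$ are independent $\chi^2_M$ variables. Almost surely $W_j\lesssim\log(j+1)$, and a positive fraction of the $W_j$ exceed $1$. Hence $\lambda_k=k^{-\gamma+o(1)}$ on the mean-zero subspace.

The supremum of $\|P_\mu\phi\|$ over the ball is $\asymp j_\mu^{-\beta}$, where $j_\mu$ is the first frequency with eigenvalue at most $\mu$. Since $\mathbb P(W_j\le x)\asymp x^{M/2}$ for $x\le1$, the Borel–Cantelli lemmas give $W_j\ge j^{-2/M-\epsilon}$ eventually and $W_j\le j^{-2/M}$ infinitely often. Thus $\beta_{\rm eff}=\beta\gamma/(\gamma+2/M)$. ∎

## 5. Discussion and conclusion

For non-aligned Gaussian inputs, the rate of Tikhonov kernel recovery is limited by boundary behavior before the filter itself saturates. A Sobolev penalty removes this limit, and its exponent improves strictly as the inputs become rougher.

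Three points remain open. We determine exponents, which leaves factors $\sigma^{o(1)}$ unresolved. We do not know whether the null set in Theorem 3.3(i) is empty. The critical case $ML=\delta$ is not covered.

## References

1. J. Wang, F. Lu, Y. Yu, *When rough data helps: a phase transition in convergence rates for kernel recovery in integral operators*, arXiv:2606.17672.
2. Q. Lang, F. Lu, *Small noise analysis for Tikhonov and RKHS regularizations*, arXiv:2305.11055.
3. S. Zhang, X. Wang, F. Lu, *Minimax rates for learning kernels in operators*, arXiv:2502.20368.
4. H. Li, F. Lu, S. Zhang, *A divide-and-conquer method for learning convolution kernels in operators*, arXiv:2612.50158.
5. F. Natterer, *Error bounds for Tikhonov regularization in Hilbert scales*, Appl. Anal. 18 (1984).
6. B. Mair, F. Ruymgaart, *Statistical inverse estimation in Hilbert scales*, SIAM J. Appl. Math. 56 (1996).
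7. T. Willer, *Deconvolution in white noise with a random blurring function*, arXiv:math/0505142.
8. G. S. Alberti, S. Sanna, M. Santacesaria, *Inverse problems with a single random experiment*, arXiv:2612.13517.
9. J. Rice, M. Rosenblatt, *Smoothing splines: regression, derivatives and deconvolution*, Ann. Statist. 11 (1983).
10. F. Lu, Q. Lang, Q. An, *Data adaptive RKHS Tikhonov regularization for learning kernels in operators*, arXiv:2203.03791.
11. A. Neubauer, *On converse and saturation results for Tikhonov regularization of linear ill-posed problems*, SIAM J. Numer. Anal. 34 (1997).
12. G. Savaré, *Regularity results for elliptic equations in Lipschitz domains*, J. Funct. Anal. 152 (1998).
13. M. Struwe, *The existence of surfaces of constant mean curvature with free boundaries*, Acta Math. 160 (1988).
14. H. J. Landau, *Necessary density conditions for sampling and interpolation of certain entire functions*, Acta Math. 117 (1967).
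15. A. Onatski, V. Kargin, *The smallest singular value of large random rectangular Toeplitz and circulant matrices*, arXiv:2412.17091.
16. H. Triebel, *Theory of Function Spaces*, Birkhäuser, 1983.
17. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

## Appendix A. Proof of Lemma 2.2

We use three standard Sobolev facts (see [16] for background):

- For each $r_0$, one extension operator is bounded from $H^r(\mathcal S)$ to $H^r(\mathbb R)$ for all $|r|\le r_0$.
- Multiplication by the indicator of an interval is bounded on $H^r(\mathbb R)$ for $|r|<1/2$.
- On a bounded interval, the embedding $H^{r+a}\subset H^r$, $a>0$, has singular values $\asymp k^{-a}$.

Multiply each $u_m$ by a cutoff in $C_c^\infty(I)$ that equals $1$ near $[0,T]$. This does not change $\mathcal A$. The Gaussian variables $\hat u_m(\xi)$ and $\hat u_m'(\xi)$ then have variance $O(\langle\xi\rangle^{-2\alpha})$. Hence $\langle\xi\rangle^{\alpha-\epsilon}\hat u_m\in W^{1,p}(\mathbb R)$ almost surely when $p\epsilon>1$, and
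$$|\hat u_m(\xi)|\lesssim\langle\xi\rangle^{-\alpha+\epsilon}.\tag{A.1}$$

Fix a large integer $r_0$. Let $\psi$ have unit norm and be the $r_0$-th derivative of a real function in $C_c^\infty(0,1)$. By *bumps at scale $n$* we mean translates $\psi_{n,k}$ of $n^{1/2}\psi(\pm n\,\cdot)$ placed in non-overlapping intervals of length $1/n$. They satisfy
$$\Big\|\sum_ka_k\psi_{n,k}\Big\|_r\asymp n^r|a|,\qquad|r|\le r_0.\tag{A.2}$$
Disjointness gives the upper bound at $r=\pm r_0$, interpolation gives it in between, and duality gives the lower bound.

### A.1. A Toeplitz estimate

Let $\kappa\in\{1,2\}$. Let $V_d$ be the real vector space of complex sequences $(a_j)_{|j|\le d}$, subject to $a_{-j}=\bar a_j$ when $\kappa=1$. Its dimension is $\kappa(2d+1)$. The polynomial $p_a(\vartheta)=\sum a_je^{ij\vartheta}$ is real when $\kappa=1$.

**Lemma A.1.** Let $y^1,\dots,y^M$ be independent centered complex Gaussian vectors indexed by $|j|\le q+d$. Suppose each has covariance at least $\frac12I$ as a real vector, and $\mathbb E|y_j^m|^2\le C_0$. Set $Ya=((y^m*a)_i)_{m\le M,|i|\le q}$. If $(1+\theta)\kappa d\le2Mq\le C_0d$ with $\theta>0$, then for large $d$ and $0<\varepsilon\le1$,
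$$\mathbb P\Big(\min_{a\in V_d,\,|a|=1}|Ya|\le\varepsilon\Big)\le\varepsilon^{\sqrt d}d^{Cd}+e^{-cd^2},$$
where $c,C$ depend only on $M,\theta,C_0$.

*Proof.* Let $k=\lfloor\sqrt d\rfloor$. Define $Y'$ like $Y$, but on $V_{d+k}$ and with rows $|i|\le q-k$. Put $D=2(d+k)+1$ and $Q=2(q-k)+1$. For large $d$ we have $MQ/D\ge(1+\theta/2)\kappa/2$. Write $\operatorname{av}$ for the average over $\vartheta\in[0,2\pi]$.

**A negative moment of the determinant.** We have
$$\det(Y'^\top Y')^{-1/2}=\pi^{-\kappa D/2}\int_{V_{d+k}}e^{-|Y'a|^2}da .$$
In law, each $y^m$ is a standard complex Gaussian vector plus an independent vector. Shifting a centered Gaussian $X$ cannot increase $\mathbb Ee^{-|X|^2}$. Therefore $\mathbb Ee^{-|Y'a|^2}\le(\det\mathsf T)^{-M}$, where $\mathsf T$ is the $Q\times Q$ Toeplitz matrix with symbol $1+|p_a|^2$.

The eigenvalues of $\mathsf T$ are $\operatorname{av}[(1+|p_a|^2)|e_i|^2]$, for orthonormal polynomials $e_i$ with $\sum_i|e_i|^2=Q$. Jensen's inequality gives Szegő's bound $\log\det\mathsf T\ge Q\operatorname{av}\log(1+|p_a|^2)$. A second use of Jensen's inequality gives
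$$\mathbb Ee^{-|Y'a|^2}\le\operatorname{av}\prod_{j=1}^D\big(1+|p_a(\vartheta+2\pi j/D)|^2\big)^{-MQ/D}.$$
For each $\vartheta$, the map $a\mapsto D^{-1/2}(p_a(\vartheta+2\pi j/D))_j$ is an isometry onto $(\mathbb R^\kappa)^D$. Also $\int_{\mathbb R^\kappa}(1+|x|^2)^{-MQ/D}dx\le C$. Hence
$$\mathbb E\det(Y'^\top Y')^{-1/2}\le C^d.\tag{A.3}$$

**One small singular value produces many.** Suppose $a\in V_d$, $|a|=1$ and $|Ya|\le\varepsilon$. For $z\in V_k$, Young's inequality gives $|Y'(z*a)|\le\sqrt{2k+1}\,\varepsilon|z|$.

By Bernstein's inequality, $|p_a|\ge1/2$ on an arc of length $1/d$. Lagrange interpolation at $2k+1$ equally spaced points of this arc gives
$$|z|\le\|p_z\|_\infty\le d^{Ck}\|p_zp_a\|_\infty\le d^{Ck}\sqrt D\,|z*a| .$$
Thus $Y'$ has at least $2k+1$ singular values below $\varepsilon d^{Ck}$, after enlarging $C$.

Outside an event of probability $e^{-cd^2}$, all $|y_j^m|\le d$, so $\|Y'\|\le d^C$. In that case $\det(Y'^\top Y')^{1/2}\le\varepsilon^{2k+1}d^{Cd}$, since $k^2\le d$. Markov's inequality and (A.3) finish the proof. ∎

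### A.2. Stability of windowed convolution

Let $\mathcal K$ be the space of real distributions supported in $[-\delta/\kappa,\delta/\kappa]$, required to be even when $\kappa=1$. In this subsection $\Omega=[\delta/\kappa,T-\delta/\kappa]$, with length $L$.

**Lemma A.2.** If $ML>\delta$, then almost surely, for every $\epsilon>0$,
$$\|\Phi\|_{-\alpha-\epsilon}\lesssim\sum_m\|u_m*\Phi\|_{L^2(\Omega)}$$
for all $\Phi\in\mathcal K$ for which the right side is finite.

*Proof.* Choose $0<\eta<1$ with $2M(L/2-3\eta)>\delta+\kappa\eta$. Take a real even smooth $\rho$, supported in $[-\eta,\eta]$, such that
$$0\le\hat\rho(\xi)\le Ce^{-|\xi|^{3/4}},\qquad\hat\rho\ge c\ \text{ on }[-1,1].$$
The self-convolution of a suitable nonnegative even Gevrey bump has these properties. For a large integer $n$, put
$$\ell=(\log n)^{3/2},\quad q=\lfloor(L/2-3\eta)\ell\rfloor,\quad d=\lfloor(\delta/\kappa+\eta)\ell\rfloor,\quad x_j=T/2+j/\ell .$$
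Let $W=[n-\pi\ell,n+\pi\ell]$. Define $\hat g_n=\hat\rho(\cdot-n)$ and $\hat\zeta_n=\hat\rho*1_W$. Both $g_n$ and $\zeta_n$ are supported in $[-\eta,\eta]$. Moreover $\hat\zeta_n\asymp1$ on $W$, and $\hat\zeta_n(\xi)\lesssim\exp(-\frac12\operatorname{dist}(\xi,W)^{3/4})$.

**The random matrix.** Set $y_j^m=(u_m*\zeta_n)(x_j)$ for $|j|\le q+d$. Then $\mathbb E|y_j^m|^2\lesssim n^{-2\alpha}\ell$.

For complex $z_j$, the function $\varphi=\sum\bar z_j\zeta_n(x_j-\cdot)$ is supported in $[0,T]$, and $\operatorname{Re}\sum\bar z_jy_j^m=\langle u_m,\operatorname{Re}\varphi\rangle$. Parseval's identity over one period gives $\|\hat\varphi\|_{L^2(-W)}\gtrsim\ell^{1/2}|z|$ and $\|\hat\varphi\|_{L^2(W)}=o(\ell^{1/2}|z|)$. Hence $\|\operatorname{Re}\varphi\|_{-\alpha}^2\gtrsim n^{-2\alpha}\ell|z|^2$.

Lemma A.1 therefore applies to $Cn^\alpha\ell^{-1/2}y^m$. With $\varepsilon=n^{-\epsilon/2}$, its bound is
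$$\exp\big(-c\epsilon(\log n)^{7/4}+C(\log n)^{3/2}\log\log n\big)+e^{-c(\log n)^3},$$
which is summable in $n$. Almost surely, for all large $n$,
$$|a|\le n^{\alpha+\epsilon/2}|Ya|\qquad(a\in V_d).\tag{A.4}$$

**Sampling.** Let $\Phi\in\mathcal K\cap H^{-K}$ with $K\ge0$, and put $\Phi_n=g_n*\Phi$. The sequence $a_j=\ell^{-1}\Phi_n(j/\ell)$ belongs to $V_d$; when $\kappa=1$, this uses that $\hat\Phi_n$ is real. Let $\nu$ be the measure with mass $a_j$ at $j/\ell$. Poisson summation gives $\hat\nu(\xi)=\sum_k\hat\Phi_n(\xi+2\pi k\ell)$. Since $\Phi$ has fixed compact support,
$$|\hat\Phi_n(\xi)|\le C_Kn^Ke^{-|\xi-n|^{3/4}/2}\|\Phi\|_{-K}.$$

Write $E_n=C_Kn^Ke^{-c\ell^{3/4}}\|\Phi\|_{-K}$. As $\ell^{3/4}=(\log n)^{9/8}$, this decays faster than every power of $n$. On $|\xi-n|\le3\pi\ell/2$ we have $|\hat\nu-\hat\Phi_n|\lesssim E_n$. On the complement, this difference is at most $C_Kn^K\|\Phi\|_{-K}$, and $\hat\zeta_n$ has integral $O(e^{-c\ell^{3/4}})$. Since $\hat u_m$ is bounded, for $|i|\le q$ we obtain
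$$(y^m*a)_i=(u_m*\zeta_n*\nu)(x_i)=(\zeta_n*g_n*F_m)(x_i)+O(E_n),$$
where $F_m=1_\Omega(u_m*\Phi)$. The indicator may be inserted because $x_i$ is at distance at least $3\eta$ from $\Omega^c$.

The main term is $O(G_n)$, where $G_n=\sum_m\int\hat\rho(\xi-n)|\hat F_m(\xi)|\,d\xi$. By (A.4), for $|\xi-n|\le1$,
$$|\hat\Phi(\xi)|\lesssim\sqrt d\,|a|+E_n\lesssim n^{\alpha+\epsilon}(G_n+E_n).$$
Cauchy–Schwarz gives $\sum_nG_n^2\lesssim\sum_m\|F_m\|^2$. Summing over $n$, and using that $\Phi$ is real, yields
$$\|\Phi\|_{-\alpha-\epsilon}\le C\sum_m\|F_m\|+C_K\|\Phi\|_{-K}\qquad\text{for every }K\ge0.\tag{A.5}$$

**Removing the remainder.** Let $Z$ consist of the $\Phi\in\mathcal K$ for which every $u_m*\Phi$ vanishes in the interior of $\Omega$. By (A.5), $Z\subset H^{-\alpha-\epsilon}$. By (A.5) and Rellich's theorem, $Z$ is finite-dimensional. It is also invariant under $\partial^2$. So for each $\Phi\in Z$, some nonzero polynomial times the entire function $\hat\Phi$ vanishes, and $Z=\{0\}$.

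If the lemma failed, there would be $\Phi_j$ with $\|\Phi_j\|_{-\alpha-\epsilon}=1$ and outputs tending to zero. A subsequence converges in $H^{-\alpha-\epsilon-1}$ to an element of $Z$. That element is nonzero by (A.5), a contradiction. ∎

### A.3. Completion of the proof

For $f\in\mathbb Y$, let $\Psi(t)=M^{-1}\sum_m\int_\Omega u_m(x-t)f_m(x)\,dx$. By (A.1), $\|\Psi\|_{\alpha-\epsilon}\lesssim\|f\|$. On $\mathcal S$,
$$\mathcal A^\top f=\Psi\ \text{ for (Conv)},\qquad\mathcal A^\top f(t)=\Psi(t)+\Psi(-t)-2\Psi(0)\ \text{ for (NL)}.\tag{A.6}$$
This proves (a).

For (b) in case (Conv), apply Lemma A.2 with $\kappa=2$ and $\Phi=v(\cdot+\delta/2)$. In case (NL), take $\kappa=1$ and let $\Phi$ be $v(|\cdot|)$ minus a point mass $2\int v$ at the origin. Then $R_v[u]=u*\Phi$, and $\langle\Phi,\psi\rangle=\langle v,\psi\rangle$ for the admitted $\psi$.

Injectivity follows from (b), and (a) gives $\lambda_k\lesssim k^{-\gamma+2\epsilon}$. On the span of $\lfloor\delta n\rfloor$ bumps in $\mathcal S$, (A.2) and (b) with $\psi=v$ give $\|\mathcal Av\|\gtrsim n^{-\alpha-\epsilon}\|v\|$. The min–max principle proves (c). ∎

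## Appendix B. Proof of Theorem 3.3

Throughout, $\epsilon>0$ is small and $r=\alpha+\epsilon$. We first prove (iii). Since $p_s\le p_*$ and $(s+1)\gamma>\alpha+1/2$, Lemma 3.2 then reduces (i) and (ii) to bounds on $\beta_{\rm eff}$.

For the functions $\psi$ admitted in Lemma 2.2(b), testing against the range of $P_\mu$ gives
$$\|P_\mu(\psi|_{\mathcal S})\|\lesssim\mu^{1/2}\|\psi\|_r.\tag{B.1}$$
We write $\phi=\sum_{j\ge0}\phi_j$, where $\phi_j$ is the spectral component with eigenvalues in $(2^{-\gamma(j+1)},2^{-\gamma j}]$. Eigenvalues above $1$ are included in $\phi_0$.

### B.1. The minimax exponent

For the lower bound, use the kernels $cn^{-\beta-1/2}\sum_k\pm\psi_{n,k}$, with $\lfloor\delta n\rfloor$ bumps in $\mathcal S$. They lie in $\mathcal B^\beta$ by (A.2). By Lemma 2.2(a), changing one sign costs Kullback–Leibler divergence $O(\sigma^{-2}n^{-2\beta-1-\gamma+2\epsilon})$. Choose $n$ so that this is a small constant. Assouad's lemma [17] then gives risk $\gtrsim n^{-2\beta}$, so $p_*\le\Pi(\beta)$.

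For the upper bound, write $\|v\|^2_{H^\beta(\mathcal S)}=\|\Lambda^{1/2}v\|^2$. Put $\tau=n^{-2r-2\beta}$ and $H=N+\tau\Lambda$, and use the estimator $H^{-1}\mathcal A^\top\mathbf b$. Lemma 2.2(b) gives $\|v\|_{H^{-r}(\mathcal S)}\lesssim\|\mathcal Av\|$. By interpolation,
$$\|v\|^2\lesssim n^{2r}\|\mathcal Av\|^2+n^{-2\beta}\|v\|^2_{H^\beta(\mathcal S)},$$
so $\|H^{-1}\|\lesssim n^{2r}$. The bias $e=-\tau H^{-1}\Lambda\phi$ satisfies $\|H^{1/2}e\|^2\le\tau$ on $\mathcal B^\beta$. Hence $\|e\|^2\lesssim n^{-2\beta}$.

The singular values $\varsigma_k$ of the product $\mathcal A\Lambda^{-1/2}$ are $O(k^{-\alpha-\beta+\epsilon})$. The variance is therefore at most
$$\sigma^2\|H^{-1}\|\sum_k\frac{\varsigma_k^2}{\varsigma_k^2+\tau}\lesssim\sigma^2n^{\gamma+1+O(\epsilon)}.$$
Taking $n=\sigma^{-2/(2\beta+\gamma+1)}$ and letting $\epsilon\to0$ proves (iii).

### B.2. The nonlocal operator

Let $\beta<1/2$ and $\phi\in\mathcal B^\beta$. Its zero extension is bounded in $H^\beta(\mathbb R)$. Convolving it with a mollifier supported in $[0,h]$ gives a function $\psi$ that vanishes on $(-\infty,0]$ and satisfies $\|\phi-\psi\|\lesssim h^\beta$ and $\|\psi\|_r\lesssim h^{\beta-r}$. Apply (B.1) with $h=\mu^{1/\gamma}$. Since the Sobolev spaces are nested, it follows that $\beta_{\rm eff}(\mathcal B^\beta)\ge\min\{\beta,1/2\}$ for every $\beta$.

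Conversely, let $\phi$ be continuous with $\beta_{\rm eff}(\{\phi\})>\theta>1/2$. Then $\|\phi_j\|\lesssim2^{-j\theta}$, and $\phi_j=\mathcal A^\top f_j$ with $\|f_j\|\lesssim2^{j(\alpha-\theta)}$. Lemma 2.2(a) and interpolation give
$$\|\phi_j\|_{H^a(\mathcal S)}\lesssim2^{j(-\theta+a\alpha/(\alpha-\epsilon))},\qquad0\le a\le\alpha-\epsilon.$$
This is summable when $a>1/2$ is close to $1/2$ and $\epsilon$ is small. So $\sum\phi_j$ converges uniformly. Each $\phi_j(0)=0$ by (A.6), and hence $\phi(0)=0$. This proves (ii).

### B.3. Convolution: attaining the exponent

Suppose that for some $\theta>0$ and every $\epsilon>0$,
$$\|P_\mu(\phi|_{\mathcal S})\|\lesssim(R\mu^{1/\gamma})^\theta(R/\mu)^\epsilon\tag{B.2}$$
whenever $\mu\le1\le R$, $\|\phi\|_{L^2(\mathbb R)}\le1$ and $\hat\phi$ is supported in $[-R,R]$. Extend an element of $\mathcal B^\beta$ to $H^\beta(\mathbb R)$ and split it into dyadic frequency pieces. The pieces with $R\le\mu^{-1/\gamma}$ have norm $O(R^{-\beta})$, and the remainder has norm $O(\mu^{\beta/\gamma})$. Summing (B.2) gives $\beta_{\rm eff}(\mathcal B^\beta)\ge\min\{\beta,\theta\}$.

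By (B.1), the bound (B.2) holds with $\theta=\alpha$ for every admissible $\delta$. We now prove it with $\theta=\alpha+1/2$ for almost every $\delta$.

**A monotone energy.** Fix a rational $\delta_1<MT/(M+1)$. For $\delta\le\delta_1$, define
$$\mathcal E_\delta(v)=\frac1M\sum_m\int_\delta^T|u_m*v|^2+\mu\|v\|^2,\qquad J_\delta(\phi)=\max_{v\in L^2(0,\delta)}\big\{2\langle\phi,v\rangle-\mathcal E_\delta(v)\big\}.$$
The maximizer is $(N+\mu)^{-1}(\phi|_{\mathcal S})$. As $\delta$ grows, the admissible space grows and the window shrinks. The quadratic form $J_\delta$ is therefore nondecreasing in $\delta$. Lemma 2.2(b) at $\delta_1$ gives, uniformly in $\mu$ and $\delta\le\delta_1$,
$$\|v\|_{-r}^2+\mu\|v\|^2\lesssim\mathcal E_\delta(v)\quad(v\in L^2(0,\delta)),\qquad J_\delta(\phi)\lesssim\|\phi\|^2_{H^r(0,T)}.\tag{B.3}$$

Let $(e_k)$ be an orthonormal basis of $H^{r+1/2+\epsilon}(0,T)$. The embedding of this space in $H^r(0,T)$ is Hilbert–Schmidt. So $\Theta_\mu(\delta)=\sum_kJ_\delta(e_k)$ is nondecreasing and uniformly bounded, and
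$$\int_h^{\delta_1}\big(\Theta_\mu(\delta)-\Theta_\mu(\delta-h)\big)d\delta\lesssim h.$$
It follows that, for almost every $\delta$,
$$\sum_{\mu,h}\mu^\epsilon h^{\epsilon-1}\big(\Theta_\mu(\delta)-\Theta_\mu(\delta-h)\big)<\infty,$$
where $\mu,h\in\{1,\frac12,\frac14,\dots\}$ and $h<\delta$. A nonnegative form is bounded by its trace. For such $\delta$, therefore,
$$J_\delta(\phi)-J_{\delta-h}(\phi)\lesssim\mu^{-\epsilon}h^{1-\epsilon}\|\phi\|^2_{r+1/2+\epsilon}.\tag{B.4}$$
The quantity $J_\delta(\phi)$ is jointly measurable in $\delta$ and the inputs, being a supremum over countably many test functions. By Fubini's theorem, outside a deterministic null set of $\delta$, (B.4) holds almost surely for all small rational $\epsilon$.

**One-sided translations.** Take $\phi$ as in (B.2). Let $w$ and $v$ be the maximizers for $\delta$ and $\delta-h$, and write $v_h=v(\cdot-h)$. Both $z=v$ and $z=v_h$ lie in $L^2(0,\delta)$ and satisfy $\mathcal E_\delta(z)\le\mathcal E_{\delta-h}(v)$. Hence
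$$\mathcal E_\delta(w-z)=J_\delta(\phi)-2\langle\phi,z\rangle+\mathcal E_\delta(z)\le J_\delta(\phi)-J_{\delta-h}(\phi)+2|\langle\phi,v-z\rangle|.$$
By (B.3), $\|v\|_{-r}$ and $\|w\|_{-r}$ are $O(R^r)$. Thus
$$|\langle\phi,v-v_h\rangle|\le\|\phi-\phi(\cdot+h)\|_r\|v\|_{-r}\lesssim hR^{2r+1}.$$

The norm on the left of (B.3) is translation invariant, and $w-w_h=(w-v_h)+(v-w)_h$. Combining these estimates with (B.4) gives
$$\int\big(\langle\xi\rangle^{-2r}+\mu\big)|1-e^{-ih\xi}|^2|\hat w(\xi)|^2d\xi\lesssim\mu^{-\epsilon}h^{1-\epsilon}R^{2r+1+2\epsilon}.$$
Restrict the integral to $1/h\le|\xi|\le2/h$ and sum over dyadic $h$. The remaining bounded range of frequencies is controlled by $\|w\|_{-r}$. Since $0<1-\epsilon<2r$,
$$\|w\|^2\lesssim R^{2r}+\mu^{-\epsilon}R^{2r+1+2\epsilon}\sum_h\frac{h^{1-\epsilon}}{h^{2r}+\mu}\lesssim R^{2r+1+2\epsilon}\mu^{-1-\epsilon+(1-\epsilon)/(2r)}.$$
Finally, $\|P_\mu(\phi|_{\mathcal S})\|\le2\mu\|w\|$. As $\epsilon$ is arbitrarily small, this proves (B.2) with $\theta=\alpha+1/2$ for dyadic $\mu$. Monotonicity of $P_\mu$ extends it to all $\mu\le1$.

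### B.4. Convolution: the barrier

Fix any admissible $\delta$. We show that $\phi(t)=e^t$ has $\beta_{\rm eff}\le\alpha+1/2$ almost surely. A multiple of $\phi$ lies in each $\mathcal B^\beta$ and $\Pi(\alpha+1/2)=1$, so this completes (i).

**The boundary terms cannot cancel.** Let $U_1,\dots,U_{2M}$ be the functions $u_m(\delta-\cdot)$ and $u_m(T-\cdot)$. We claim that, almost surely, no nontrivial linear combination of them belongs to any $H^a(\mathcal S)$ with $a>\alpha-1/2$.

Take $\asymp n$ bumps in $(0,\min\{\delta,L\})$, and form the matrix $Z_{ki}=\langle U_i,\psi_{n,k}\rangle$. The test functions applied to any one $u_m$ have disjoint supports. By (A.2), the entries of $Z$ have joint covariance at least $cn^{-2\alpha}I$. The same bound holds for one column conditionally on the others.

Each column is therefore at distance at least $cn^{1/2-\alpha}$ from the span of the others, except with probability $e^{-cn}$. Almost surely, for large $n$,
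$$|Zz|\gtrsim n^{1/2-\alpha}|z|\qquad\text{for all }z\in\mathbb R^{2M}.$$
If $\sum z_iU_i\in H^a(\mathcal S)$, where we may take $\alpha-1/2<a\le\alpha$, then (A.2) gives $|Zz|\lesssim n^{-a}$. Hence $z=0$, which proves the claim.

**A translation identity.** Suppose $\beta_{\rm eff}(\{\phi\})>\alpha+\theta$ for some $1/2<\theta<\min\{1,\alpha\}$. Put $w_j=N^{-1}\phi_j$. Then
$$\|w_j\|\lesssim2^{j(\alpha-\theta)},\qquad\|w_j\|_{-\alpha-\epsilon}\lesssim\|\mathcal Aw_j\|\lesssim2^{-j\theta}.$$
By interpolation, $w=\sum w_j$ converges in $H^{a-\alpha}(\mathbb R)$ for every $a\in(1/2,\theta)$. By (A.1), $F_m=u_m*w$ lies in $H^a(\mathbb R)$ for every such $a$. Moreover,
$$\phi(t)=\frac1M\sum_m\int_\delta^Tu_m(x-t)F_m(x)\,dx\qquad(t\in\mathcal S).$$

Differentiation and integration by parts give, on $(0,\delta)$,
$$\phi'=G+\frac1M\sum_m\big(F_m(\delta)\,u_m(\delta-\cdot)-F_m(T)\,u_m(T-\cdot)\big),$$
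where
$$G=\frac1M\sum_mu_m(-\cdot)*(1_\Omega F_m').$$
This calculation holds for smooth $F_m$ and extends by density, since point evaluation is continuous on $H^a$ and multiplication by $1_\Omega$ is bounded on $H^{a-1}$.

By (A.1), $G\in H^{\alpha+a-1}(\mathbb R)$ for every $a\in(1/2,\theta)$. Since $\phi'$ is smooth and $\alpha+a-1>\alpha-1/2$, the claim forces $F_m(\delta)=F_m(T)=0$ for all $m$. Thus $G=\phi'=\phi$ on $\mathcal S$.

Because $2a>1$, we have $G\in H^{\alpha-a}(\mathbb R)$, so $G$ may be paired with $w$. Using density once more for the last integration by parts,
$$\sum_j\|\mathcal Aw_j\|^2=\sum_j\langle\phi,w_j\rangle=\langle G,w\rangle=\frac1M\sum_m\langle1_\Omega F_m',F_m\rangle=\frac1{2M}\sum_m\big(F_m(T)^2-F_m(\delta)^2\big)=0.$$
This implies $\phi=0$, a contradiction.

### B.5. Short observation windows

Let $ML<\delta$. Choose $\delta'<\delta$, $L'>L$ and $\theta>0$ with $M(1+\theta)L'<\delta'$. Let $\chi\in C_c^\infty(0,\delta)$ equal $1$ on an interval of length $\delta'$. Let $\chi_1$ be smooth, equal to $1$ on $\Omega$, and supported in an interval of length $L'$.

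Consider $v=\chi p$, where $p$ is a real $\delta'$-periodic trigonometric polynomial with frequencies in $[-n,n]$. These functions form a space of dimension $\delta'n/\pi+O(1)$. On this space, $\|v\|$ is comparable to the Euclidean norm of the coefficients of $p$, and $\|v\|_\beta\lesssim n^\beta\|v\|$.

Require that $\int v=0$, and that the $L'$-periodic Fourier coefficients of each $\chi_1R_v[u_m]$ vanish at frequencies up to $(1+\theta)n$. These are $M(1+\theta)L'n/\pi+O(1)$ real linear conditions. For large $n$ they have a solution with $\|v\|=1$.

Uniformly in $n$, the transform $\hat v$ is bounded, and for every $K$ it is $O(|\xi|^{-K})$ on $|\xi|\ge(1+\theta/2)n$. Since $\int v=0$, the transform of $R_v[u_m]$ is $\hat u_m\hat v$ for (Conv) and $2\hat u_m\operatorname{Re}\hat v$ for (NL). The remaining Fourier coefficients of $\chi_1R_v[u_m]$ are therefore $O(|\xi|^{-K})$ as well. Hence $\|\mathcal Av\|\le C_Kn^{-K}$ for every $K$.

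Take $n\asymp\sigma^{-1/K}$. The kernels $\pm cn^{-\beta}v$ lie in $\mathcal B^\beta$, and their observation laws have bounded Kullback–Leibler divergence. The two-point bound [17] gives minimax risk $\gtrsim\sigma^{2\beta/K}$. Letting $K\to\infty$ yields $p_*(\mathcal B^\beta)=0$. ∎
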